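# Extreme spectral fluctuations and replica symmetry breaking in a minimal quantum glass with finitely many sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block Rosenzweig–Porter model consists of $P$ GUE blocks of total size $N$, coupled by matrix elements of order $N^{-\gamma/2}$. The ramp of its spectral form factor loses a factor $P$ in steepness at the Thouless time. We ask what this does to the largest fluctuations of a single spectrum. For fixed $P\ge2$ and $1<\gamma<2$, we prove that the centered log-characteristic polynomial and $\pi$ times the centered counting function both have maximum
$$\big[\sqrt P(\gamma-1)+2-\gamma\big]\log N-\tfrac34(\sqrt P+1)\log\log N$$
on any fixed bulk interval, up to an error bounded in mean. As random landscapes, both freeze twice, at inverse temperatures $2/\sqrt P$ and $2$. Beyond the second transition the overlap concentrates on exactly three values, $0$, $\gamma-1$ and $1$. We compute their weights when the levels are broadened by $\kappa/N$, with $\kappa\to\infty$ after $N\to\infty$. The results extend to any fixed hierarchy of weakly coupled nested blocks.

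## 1 Introduction

Chaotic spectra are stiff. In the bulk of a GUE matrix of size $N$, the largest displacement of a level from its classical position is asymptotically $\pi^{-1}\log N$ spacings [2]. Fyodorov, Hiary and Keating [3] proposed to understand such extremes by treating the logarithm of the characteristic polynomial as a random energy landscape with a freezing transition. The roughness of this landscape at each scale is set by the ramp of the spectral form factor (SFF).

Barney, Winer, Baldwin, Swingle and Galitski [1] introduced a model whose ramp has two slopes. Their block Rosenzweig–Porter (BRP) Hamiltonian, rescaled to have limiting spectrum $[-2,2]$, is
$$H=\frac{A+\lambda N^{-\gamma/2}V}{\sqrt{1+\lambda^2N^{1-\gamma}}}.\tag{1}$$
Here $A$ is a direct sum of $P$ independent GUE matrices of size $M=N/P$ with entry variance $1/M$, $V$ is an independent GUE matrix with unit entry variance, and $\lambda>0$. For $1<\gamma<2$ they found a ramp $P$ times steeper than that of the GUE before the Thouless time $N^{\gamma-1}$, and the ordinary ramp after it.

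This suggests a question that the SFF itself does not answer. How far can a level of this glass stray, and what kind of glass is its spectral landscape?

Let $\rho$ be the semicircle density and $E_1<\dots<E_N$ the eigenvalues. For $\operatorname{Im}z\ge0$, with arguments in $[0,\pi]$, put
$$X(z)=\operatorname{tr}\log(z-H)-N\int\log(z-x)\rho(x)\,dx,\qquad Y=\operatorname{Re}(\omega X),\quad\omega\in\{1,i,-i\}.$$
On the real axis, $\omega=1$ gives the centered $\log|\det(E-H)|$. The other two choices give plus or minus
$$\operatorname{Im}X(E)=\pi\Big(N\int_{-2}^E\rho-\#\{l:E_l\le E\}\Big).\tag{2}$$
Throughout, $I\subset(-2,2)$ is a fixed compact interval of positive length and $P\ge2$ is fixed.

For $1<\gamma<2$ we prove that
$$\sup_IY=\big[\sqrt P(\gamma-1)+2-\gamma\big]\log N-\tfrac34(\sqrt P+1)\log\log N+O(1),\tag{3}$$
with an error bounded in mean. The largest level displacement, in local spacings, is $1/\pi$ times this value up to a tight error. For $\gamma\ge2$ the value is instead $\sqrt P(\log N-\frac34\log\log N)$.

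Even the leading term of (3) differs from the usual estimate. Treating the spectrum as $N$ independent Gaussians with the variance given by the SFF yields the coefficient $\sqrt{P(\gamma-1)+2-\gamma}$. That procedure is correct for the GUE, but here its result is strictly too large.

The reason is that energy scales above and below the Thouless energy freeze at different temperatures. Sample two energies from the density proportional to $e^{\beta Y}$ on $I$, and say that they have overlap $q$ if their distance is $N^{-q}$. For $1<\gamma<2$ we find three phases.

| Inverse temperature | $\lim\log(N\int_Ie^{\beta Y})/\log N$ | Limiting overlaps |
|---|---|---|
| $0<\beta\le2/\sqrt P$ | $1+\frac{\beta^2}4[P(\gamma-1)+2-\gamma]$ | $0$ |
| $2/\sqrt P<\beta\le2$ | $\beta\sqrt P(\gamma-1)+(2-\gamma)(1+\frac{\beta^2}4)$ | $0,\ \gamma-1$ |
| $\beta>2$ | $\beta[\sqrt P(\gamma-1)+2-\gamma]$ | $0,\ \gamma-1,\ 1$ |

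The last phase has two steps of replica symmetry breaking, and its middle overlap marks the Thouless energy. We also treat the nested blocks proposed at the end of [1]. Each further level of nesting, at its own power of $N$ before the Heisenberg time, adds one step.

The closest random matrix results concern a ramp with a single slope. For circular ensembles, tightness of the maximum [4], convergence [5] and the limit law [6] are known. The GUE conjecture is due to Fyodorov and Simm [7]. Its leading order was proved in [8], and for the counting function in [2]. Bourgade, Lopatto and Zeitouni [9] extended the leading order to Wigner matrices and listed tightness for the Gaussian ensembles as open. Theorem 1 below includes the GUE, although our concern is with several slopes.

On the Gaussian side, repeated freezing is the signature of Derrida's generalized random energy model [10, 11] and of multiscale logarithmic landscapes [12, 13]. The form of (3) is that found by Fang and Zeitouni [14] for branching random walks with decreasing variance. What we add is a proof that the BRP spectrum follows this behavior, down to a bounded error in the maximum.

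The main step is a local law at an energy sampled from the Gibbs measure (Lemma 1). It lets us replace the entire landscape by a Gaussian one at bounded cost, so no barrier estimates for the matrix are needed. We use the method of characteristics as in [15, 16], which was applied to determinants in [9, 17]. The moment estimate adapts the loop equation argument of [18], and the interpolation follows the ideas of Kahane [19] and Guerra [20].

Section 2 reviews the Gaussian facts that we use. Section 3 constructs a Gaussian field and compares it with $Y$. Section 4 solves the Gaussian model, and Section 5 states and proves the results for the matrices. Section 6 concludes.

## 2 Review of logarithmically correlated fields

As motivation, the variance of a counting function is the integral of the SFF against $dt/t^2$. A ramp enhanced by a factor $p$ should therefore add variance $p/2$ to $Y$ per unit of $\log t$. We will compare with Gaussian fields having this property.

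Write $m(T)=T-\frac34\log(1+T)$. We use two published results on Gaussian extremes.

**(G1)** [21, Theorem 1.2]. Let $\varphi$ be the centered Gaussian field on $\{0,\dots,n-1\}$ with covariance $\frac12\log\frac n{1+|l-l'|}$. Then $\mathbb E\max\varphi=m(\log n)+O(1)$.

This kernel is positive semidefinite by Pólya's criterion, and $\sqrt2\varphi$ satisfies assumptions (A.0) and (A.1) of [21].

**(G2)** [22, Proposition 2.1]. Let $(S_l)$ be the leaf values of a binary branching random walk of depth $d\ge2$, with centered Gaussian steps of variance $\frac12\log2$. For $b>2$ and $y\ge0$,
$$\mathbb P\big(\|e^{S-m(d\log2)}\|_{\ell^b}\ge e^y\big)\le C_b(1+y)e^{-2y}.$$

In the notation of [22] one takes $V=2(d\log2-S)$ and $\beta=b/2$. In particular, uniformly in $d$,
$$\mathbb E\|e^{S-m(d\log2)}\|_{\ell^b}^r\le C_{r,b}\qquad(0<r<2<b).\tag{4}$$

For a field $y$ on a finite set and $\beta>0$, define
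$$Z(y)=\sum_ze^{\beta y(z)},\qquad\mu(z)=e^{\beta y(z)}/Z(y).$$
Brackets $\langle\cdot\rangle$ denote the average over independent replicas $z^1,z^2,\dots$ drawn from $\mu$.

We also need a form of Kahane's inequality. Let $y_0,y_1$ be centered Gaussian fields and $Q=\operatorname{Cov}y_1-\operatorname{Cov}y_0$. If $Q\ge-C$ everywhere and $Q\le C$ on the diagonal, then for $0<\alpha\le1$,
$$\mathbb EZ(y_1)^\alpha\le C'\,\mathbb EZ(y_0)^\alpha,\qquad\mathbb E\log Z(y_1)\le\mathbb E\log Z(y_0)+C'.\tag{5}$$
Indeed, along the linear interpolation of the covariances, the two expectations have derivatives
$$\tfrac{\alpha\beta^2}2\,\mathbb E\,Z^\alpha\big\langle Q(z^1,z^1)-(1-\alpha)Q(z^1,z^2)\big\rangle,\qquad\tfrac{\beta^2}2\,\mathbb E\big\langle Q(z^1,z^1)-Q(z^1,z^2)\big\rangle.$$

## 3 Construction of the Gaussian field

The construction applies to any hierarchy of nested blocks. Fix integers $p_1>\dots>p_k\ge1$ with $p_{j+1}\mid p_j$, and let $p_1\mid N$. Take numbers $1=t_0>t_1>\dots>t_k=0$, depending on $N$, with $t_1\to0$. Define
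$$H=\sum_{j=1}^k\sqrt{t_{j-1}-t_j}\,A_j.\tag{6}$$
The $A_j$ are independent, and $A_j$ is a direct sum of $p_j$ independent GUE matrices of size $N/p_j$ with entry variance $p_j/N$.

The model (1) with $\gamma>1$ is the case $k=2$, $(p_1,p_2)=(P,1)$ and $t_1/(1-t_1)=\lambda^2N^{1-\gamma}$.

We always take $N$ large. In this section constants depend only on $I$, $\beta$ and the $p_j$.

### 3.1 The flow

We build $H=H_1$ from $H_0=0$ in continuous time. Stage $j$ is the interval $1-t_{j-1}\le s\le1-t_j$. During it, each of the $p=p_j$ diagonal blocks receives independent Hermitian Brownian increments with entry variance $(p/N)\,ds$.

Divide $I$ into equal cells of length $h\in[1/(2N),1/N]$. For $1\le\kappa\le N$, let $\mathcal G$ be the set of cell midpoints shifted by $i\kappa/N$.

Let $\rho_s$ be the semicircle law of variance $s$, and $g_s(\zeta)=\int\rho_s(dx)/(\zeta-x)$. For $\operatorname{Im}\zeta>0$, the number $v=1/g_s(\zeta)$ is the solution of $\zeta=v+s/v$ with $\operatorname{Im}v>0$. For $z\in\mathcal G$ put
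$$w=1/g_1(z),\qquad z_s=w+s/w,\qquad\eta_s=1-s+\kappa/N.$$
Then $z_1=z$ and $g_s(z_s)=1/w$. Since $I$ is in the bulk,
$$\operatorname{Im}w\ge c,\qquad|w|-1\asymp\kappa/N,\qquad\operatorname{Im}z_s\asymp\eta_s.$$

Write $G(\zeta)=(\zeta-H_s)^{-1}$. Let $\Pi_a$ project onto the $a$-th smallest block, of size $M=N/p_1$, and set
$$g^a(\zeta)=M^{-1}\operatorname{tr}\Pi_aG(\zeta),\qquad D(\zeta)=\max_a|g^a(\zeta)-g_s(\zeta)|.$$

We follow the landscape along the curves $z_s$ by defining
$$X_s(z)=\operatorname{tr}\log(z_s-H_s)-N\Big(\log w+\frac s{2w^2}\Big),\qquad Y_s=\operatorname{Re}(\omega X_s).$$
Thus $Y_0=0$ and $Y_1=Y$ on $\mathcal G$. Itô's formula gives
$$dX_s(z)=-\operatorname{tr}\big(G(z_s)\,dH_s\big)-\frac N{2p}\sum_B\Big(g^B(z_s)-\frac1w\Big)^2ds.$$
The sum runs over the $p$ current blocks, and the normalized trace $g^B$ is an average of some of the $g^a$. Hence the drift of $Y_s(z)$ is at most $ND(z_s)^2/2$ in absolute value. The covariation rate of $Y_s(z)$ and $Y_s(z')$ is
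$$\hat c_s(z,z')=\frac p{2N}\operatorname{Re}\operatorname{tr}\big[G(z_s)G(z'_s)^*+\omega^2G(z_s)G(z_s')\big].\tag{7}$$

Replacing the empirical spectral measure in (7) by $\rho_s$ gives
$$c_s(z,z')=p\int\operatorname{Re}\frac\omega{z_s-x}\operatorname{Re}\frac\omega{z_s'-x}\,\rho_s(dx)=\frac p2\operatorname{Re}\Big[\frac1{w\bar w'-s}+\frac{\omega^2}{ww'-s}\Big].\tag{8}$$
This kernel is positive semidefinite. Let $\Xi_s$ be the centered Gaussian process on $\mathcal G$ with $\Xi_0=0$, independent increments and covariance rate $c_s$. We take it independent of the matrices and write $\Xi=\Xi_1$.

### 3.2 The local law under the Gibbs measure

A bound on $D$ that holds simultaneously at all energies loses a factor diverging with $N$. We avoid this loss by estimating $D$ only at the replicas.

For $\alpha\in[0,1]$ and $\chi:\mathcal G^2\to[0,1]$ not identically zero, put
$$F(y)=Z(y)^\alpha\langle\chi(z^1,z^2)\rangle.$$
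Fix $s$ and a deterministic field $\xi$, and evaluate $Z$, $\mu$ and $F$ at $y=Y_s+\xi$. Define a probability measure on the matrix and the replicas by
$$\tilde{\mathbb E}\,O=\mathbb E\big[Z^\alpha\langle\chi(z^1,z^2)\,O\rangle\big]\big/\,\mathbb EF.$$
Let $\|\cdot\|_{2n}$ denote its $L^{2n}$ norm.

**Lemma 1.** *For every replica $i$, integer $n\ge1$ and complex $|\delta|\le\frac12$,*
$$\big\|D(z^i_s+\delta\operatorname{Im}z_s^i)\big\|_{2n}\le\frac{C\sqrt n}{N\eta_s}.$$
*The constant is independent of $i,n,\delta,s,\xi,\alpha,\chi$ and $\kappa$.*

*Proof.* For the given $n$, let $D_*$ be the supremum of the left side over $i$ and $\delta$. It is finite because $D\le C/\eta_s$. The replicas $z^3,z^4,\dots$ are exchangeable, so we may take $i\le3$. Put $\zeta=z_s^i+\delta\operatorname{Im}z^i_s$.

The entries of $H_s$ between blocks $a$ and $b$ have variance $S_{ab}/M$, where $\sum_bS_{ab}=s$ and $\sum_{b\ne a}S_{ab}\le t_1$. With $v=1/g_s(\zeta)$, define
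$$R_a=\zeta g^a-1-g^a\sum_bS_{ab}g^b=\Big(g^a-\frac1v\Big)(v-sg^a)-g^a\sum_{b\ne a}S_{ab}(g^b-g^a).$$

We first show that these residuals control $D=D(\zeta)$. Harnack's inequality for $\operatorname{Im}(1/g_s)$ gives $\operatorname{Im}v\ge c$, and hence $|v|+|1/v|\le C$. Since $\operatorname{Im}g^a<0$, we have $|v-sg^a|\ge c$. It follows that
$$|v-sg^a|\ge c'(1+|g^a-1/v|).$$
For $s\ge\frac12$ this uses the triangle inequality, and for $s<\frac12$ it uses the boundedness of $g^a$. The last term of $R_a$ is at most $Ct_1D(1+D)$ in absolute value. Choosing $a$ to attain $D$, and using $t_1\to0$, we get
$$D(1+D)\le C\max_a|R_a|.\tag{9}$$

Next we bound the moments of $R_a$. Define gradients by $d\Psi=\operatorname{tr}(\nabla\Psi\,dH_s)$. Gaussian integration by parts in the identity $\zeta g^a-1=M^{-1}\operatorname{tr}(\Pi_aH_sG)$ gives
$$\big|\mathbb E[R_a\Psi]\big|=M^{-2}\Big|\sum_bS_{ab}\sum_{x\in a,\,x'\in b}\mathbb E\big[G_{x'x}(\nabla\Psi)_{xx'}\big]\Big|\le M^{-2}\,\mathbb E\big[\|G\|_{\rm HS}\|\nabla\Psi\|_{\rm HS}\big].\tag{10}$$
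Hold $z^1,z^2,z^3$ fixed and take
$$\Psi=W\bar R_a|R_a|^{2n-2},\qquad W=Z^\alpha\mu(z^1)\mu(z^2)\mu(z^3).$$
These functions are smooth, and they and their gradients grow at most polynomially in $H_s$. We have
$$\nabla\log W=\beta\sum_{l=1}^3\nabla y(z^l)+(\alpha-3)\beta\sum_z\mu(z)\nabla y(z),\qquad\|\nabla y(z)\|_{\rm HS}\le\|G(z_s)\|_{\rm HS}.$$
The sum over $z$ is an average over a fourth replica.

Put $\Gamma=1+D(\zeta)+\sum_{l\le4}D(z^l_s)$. The identity $\|G(\zeta)\|_{\rm HS}^2=|\operatorname{Im}\operatorname{tr}G(\zeta)|/\operatorname{Im}\zeta$ bounds the squared norm of each resolvent above by $CN\Gamma/\eta_s$. Since $\nabla g^a=G\Pi_aG/M$, we also have $\|\nabla R_a\|_{\rm HS}\le C\Gamma\|G\|_{\rm HS}/(N\eta_s)$.

Multiply (10) by $\chi(z^1,z^2)$, sum over the three points, and divide by $\mathbb EF$. This gives
$$\tilde{\mathbb E}|R_a|^{2n}\le C\,\tilde{\mathbb E}\Big[\frac{\Gamma|R_a|^{2n-1}}{N\eta_s}+\frac{n\Gamma^2|R_a|^{2n-2}}{(N\eta_s)^2}\Big].$$
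Because $\|\Gamma\|_{2n}\le1+5D_*$, Hölder's inequality yields $\|R_a\|_{2n}\le C\sqrt n(1+D_*)/(N\eta_s)$.

Finally, insert this in (9), use $\|D\|_{2n}^2\le\|D^2\|_{2n}$, and take the supremum over $i$ and $\delta$. We obtain
$$D_*(1+D_*)\le\frac{C\sqrt n\,(1+D_*)}{N\eta_s},$$
which proves the lemma. ∎

Let $\hat D(z)$ be the mean of $D$ on the circle with center $z_s$ and radius $\frac12\operatorname{Im}z_s$. By Minkowski's inequality, $\hat D(z^i)$ obeys the same moment bound. Since $N\eta_s\ge1$, summing the exponential series gives, for every fixed $b>0$,
$$\tilde{\mathbb E}\,e^{bD(z_s^i)}+\tilde{\mathbb E}\,e^{b\hat D(z^i)}\le C_b.\tag{11}$$

### 3.3 The comparison

**Proposition 2.** *For the fields $Y$ and $\Xi$ on $\mathcal G$,*
$$\big|\mathbb E\log Z(Y)-\mathbb E\log Z(\Xi)\big|\le\frac C\kappa,\qquad e^{-C/\kappa}\le\frac{\mathbb EF(Y)}{\mathbb EF(\Xi)}\le e^{C/\kappa}.$$

*Proof.* Let $\Delta(\zeta)=N^{-1}\operatorname{tr}G(\zeta)-g_s(\zeta)$. This function is analytic off the real axis, and $|\Delta(z_s)|\le\hat D(z)$ by the mean value property.

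By the resolvent identity, $\hat c_s-c_s$ is a bounded combination of the divided differences of $\Delta$ at $(z_s,\bar z_s')$ and at $(z_s,z'_s)$. If the two arguments are at least $\frac14\operatorname{Im}z_s$ apart, the divided difference is at most $C(\hat D(z)+\hat D(z'))/\eta_s$. Otherwise Cauchy's formula bounds it by $C\hat D(z)/\eta_s$. Put
$$e_s(z)=C\big(ND(z_s)^2+\hat D(z)/\eta_s\big).$$
Then the drift $b_s(z)$ of $Y_s(z)$ satisfies $|b_s(z)|\le e_s(z)$, and $|\hat c_s-c_s|(z,z')\le e_s(z)+e_s(z')$.

Now consider $\phi(s)=\mathbb EF(Y_s+\Xi_1-\Xi_s)$, which runs from $\mathbb EF(\Xi)$ to $\mathbb EF(Y)$. The function $(s,y)\mapsto\mathbb EF(y+\Xi_1-\Xi_s)$ solves the backward heat equation with coefficients $c_s$. Itô's formula therefore gives, within each stage,
$$\phi'(s)=\mathbb E\Big[\sum_zb_s(z)\,\partial_zF+\frac12\sum_{z,z'}(\hat c_s-c_s)(z,z')\,\partial_z\partial_{z'}F\Big].\tag{12}$$
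At fixed $N$ the resolvents are bounded and the growth in $H_s$ is polynomial, so the stochastic integral has mean zero.

Write $F=\sum_{z^1,z^2}\chi\,e^\Theta$ with $\Theta=\beta y(z^1)+\beta y(z^2)+(\alpha-2)\log Z$. Then
$$|\partial_z\Theta|\le\beta\big(1_{z=z^1}+1_{z=z^2}+2\mu(z)\big),\qquad|\partial_z\partial_{z'}\Theta|\le2\beta^2\mu(z)\big(1_{z=z'}+\mu(z')\big).$$
The integrand in (12) is thus at most $CZ^\alpha\langle\chi\sum_{i\le3}e_s(z^i)\rangle$ in absolute value. Condition on $\xi=\Xi_1-\Xi_s$ and apply Lemma 1 to get
$$|\phi'(s)|\le\frac{C\phi(s)}{N\eta_s^2}.$$
Since $\int_0^1ds/(N\eta_s^2)\le1/\kappa$, the second claim follows.

With $\log Z$ in place of $F$, the integrand is at most $C\langle e_s(z^1)\rangle$. Lemma 1 with $\alpha=0$ and $\chi=1$ gives the first claim. ∎

## 4 The Gaussian model

In this section $\kappa$ is fixed, and constants may depend on it.

### 4.1 The covariance

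Put $L=\log N$ and
$$u_j=\max(t_j,1/N),\qquad T_j=\log(u_{j-1}/u_j),\qquad\beta_j=2/\sqrt{p_j}.$$
The $T_j$ sum to $L$, and $\beta_1<\dots<\beta_k$. For two energies define
$$\tau=\min\Big(L,\log_+\frac1{|E-E'|}\Big),\qquad q=\tau/L.$$
For points of $\mathcal G$ we use their real parts in this definition.

In (8), $|ww'-s|\ge c$ because the arguments of $w$ and $w'$ stay away from $0$ and $\pi$. In particular $z-z'=(w-w')(1-1/(ww'))$ shows that $|w-w'|\asymp|E-E'|$. Polar coordinates then give $|w\bar w'-s|\asymp|E-E'|+\eta_s$.

Let $\sigma(s)=\min(L,-\log(1-s))$. Integrating (8) over an interval $[s,s']$ in stage $j$, we find
$$\operatorname{Cov}(\Xi_{s'}-\Xi_s)(z,z')=\frac{p_j}2\big|[\sigma(s),\sigma(s')]\cap[0,\tau]\big|+O(1).\tag{13}$$
Stage $j$ thus occupies an interval of logarithmic scales of length $T_j$, on which variance accumulates at rate $p_j/2$.

Let $f(b)=1+b^2/4$ for $b\le2$ and $f(b)=b$ for $b\ge2$. The results are expressed through
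$$m_N=\sum_j\sqrt{p_j}\,m(T_j),\qquad f_N=\sum_jT_jf(\beta\sqrt{p_j}),\qquad x_j=\min(1,\beta_j/\beta).\tag{14}$$

### 4.2 The partition function

**Proposition 3.** *The field $\Xi$ satisfies*
$$\mathbb EZ^{r/\beta}\le Ce^{rm_N}\qquad(0<r<\beta_1,\ \beta>\beta_k).\tag{15}$$
*For every $\beta>0$ it also satisfies*
$$\mathbb EZ^{x_1}\le Ce^{x_1f_N},\tag{16}$$
$$\mathbb E\log Z\ge\beta m_N-C,\qquad\mathbb E\log Z\ge f_N-C\log\log N.\tag{17}$$

*Proof of the upper bounds.* Take a binary branching random walk whose stage $j$ has $d_j=\lceil T_j/\log2\rceil+2$ generations and step variance $\frac12p_j\log2$. Identify the points of $\mathcal G$, in order, with its first leaves.

Points with a common ancestor in generation $d$ are within distance $C2^{-d}$, so $\tau\ge d\log2-C$. By (13), inequality (5) applies with $y_1=\Xi$ and with $y_0$ the walk. Adding the unused leaves increases $Z$. It therefore suffices to prove (15) and (16) for the full tree.

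For (15), choose exponents
$$r=r_0<\beta_1<r_1<\beta_2<\dots<\beta_k<r_k=\beta.$$
Consider a subtree consisting of stages $j,\dots,k$, and subtract $\sum_{i\ge j}\sqrt{p_i}\,m(T_i)$ from its leaf values. Let $U_j$ be the $\ell^\beta$ norm of the exponentials of these values, with $U_{k+1}=1$. Then
$$U_j=\big\|(a_lU_{j+1}^{(l)})_l\big\|_{\ell^\beta},\qquad a_l=e^{\sqrt{p_j}(S_l-m(T_j))},$$
where $S$ is as in (G2) and the $U^{(l)}_{j+1}$ are independent copies of $U_{j+1}$.

Suppose that $\mathbb EU_{j+1}^{r_j}\le C$. The $\ell^\beta$ norm is at most the $\ell^{r_j}$ quasi-norm, so $\mathbb E[U_j^{r_j}\mid S]\le C\|a\|_{\ell^{r_j}}^{r_j}$. Jensen's inequality and (4) give
$$\mathbb EU_j^{r_{j-1}}\le C\,\mathbb E\|a\|_{\ell^{r_j}}^{r_{j-1}}\le C,$$
because $r_{j-1}\sqrt{p_j}<2<r_j\sqrt{p_j}$. Downward induction on $j$ proves (15).

For (16), let $Z_j$ be the uncentered partition function of the same subtree, and let $V_j$ be the total variance of stage $j$. Subadditivity of $x\mapsto x^{x_j}$ gives
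$$\mathbb EZ_j^{x_j}\le2^{d_j}e^{\beta^2x_j^2V_j/2}\,\mathbb EZ_{j+1}^{x_j}.$$
The $x_j$ are nondecreasing, so Jensen's inequality lets us iterate:
$$\frac1{x_1}\log\mathbb EZ^{x_1}\le\sum_j\Big(\frac{T_j}{x_j}+\frac{\beta^2x_jV_j}2\Big)+C.\tag{18}$$
With $V_j=p_jT_j/2+O(1)$, the right side is $f_N+O(1)$.

*Proof of the lower bounds.* Fix $c_0>0$ with $4kc_0\le\min(1,|I|)$. Put
$$n_j=\max(1,\lfloor c_0e^{T_j}\rfloor),\qquad h_j=h\lceil u_j/h\rceil\in[u_j,2u_j].$$
Keep only the points of $\mathcal G$ at distance $\sum_jl_jh_j$ from its left end, where $0\le l_j<n_j$. These points fit inside the grid because $(n_j-1)h_j\le2c_0u_{j-1}$.

If two labels first differ at $j$, the later terms change their separation by at most $u_j/2$. The separation is therefore comparable to $|l_j-l_j'|u_j$. By (13), the covariance of $\Xi$ on these points is within $O(1)$ of that of
$$\sum_j\sqrt{p_j}\;\varphi^{\,l_1\dots l_{j-1}}_j(l_j).\tag{19}$$
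Here the $\varphi_j^{\,\cdots}$ are independent copies of the field in (G1), with $n=n_j$. By (5) it suffices to bound $\mathbb E\log Z$ for (19).

Choose $l_1,l_2,\dots$ in turn, each to maximize its own term. For any positive constants $b_j$, (G1) gives
$$\mathbb E\log\sum_l\exp\Big(\sum_jb_j\varphi_j\Big)\ge\sum_jb_j\,m(T_j)-C.$$
Taking $b_j=\beta\sqrt{p_j}$ proves the first bound in (17).

For the second, use $b_j'=\max(b_j,2)$ in this inequality. In law, the field with coefficients $b'_j$ is the field with coefficients $b_j$ plus an independent Gaussian field of variance $\frac12\sum_j(b_j'^2-b_j^2)\log n_j$. By Jensen's inequality, this addition raises $\mathbb E\log Z$ by at most half that variance. Since $b'_j-(b_j'^2-b_j^2)/4=f(b_j)$, the bound follows. ∎

### 4.3 The overlap

Assume now that the stages have limiting exponents:
$$\frac{\log(1/u_j)}{\log N}\to\theta_j,\qquad0=\theta_0<\theta_1<\dots<\theta_k=1.\tag{20}$$
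With $x_0=0$ and $x_{k+1}=1$, define the probability measure
$$\nu_\beta=\sum_{j=0}^k(x_{j+1}-x_j)\,\delta_{\theta_j}.$$

**Proposition 4.** *Under (20), the averaged law of $q(z^1,z^2)$ for the field $\Xi$ converges to $\nu_\beta$.*

*Proof.* We perturb the variance on a range of scales, as in [11, 13]. Fix $\theta_{j-1}<\theta<\theta'<\theta_j$, and let $\Xi'$ be the increment of $\Xi_s$ between $s=1-N^{-\theta}$ and $s=1-N^{-\theta'}$. The function
$$\Phi_N(\varepsilon)=L^{-1}\,\mathbb E\log Z(\Xi+\varepsilon\Xi')$$
is convex. Gaussian integration by parts and (13) give
$$\Phi_N'(0)=\frac{\beta^2p_j}2\int_\theta^{\theta'}\mathbb E\langle1_{q\le x}\rangle\,dx+o(1).\tag{21}$$

For $|\varepsilon|\le\frac12$, multiply the step variances of the tree by $(1+\varepsilon)^2$ in the generations $d$ with $d\log2\in[\theta L,\theta'L]$. The proof of (18) then applies to the perturbed field. Proposition 3 gives $\Phi_N(0)=f_N/L+o(1)$, so
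$$\varepsilon\Phi_N'(0)\le\Phi_N(\varepsilon)-\Phi_N(0)\le\frac{\beta^2p_jx_j}4(\theta'-\theta)(2\varepsilon+\varepsilon^2)+o(1).$$
Let $N\to\infty$, and then let $\varepsilon\to0$ from each side. The integral in (21) tends to $x_j(\theta'-\theta)$. Since $\theta,\theta'$ are arbitrary and the integrand is monotone, $\mathbb E\langle1_{q\le x}\rangle\to x_j$ for every $x\in(\theta_{j-1},\theta_j)$. ∎

## 5 The block Rosenzweig–Porter model

We now return to the matrices (6), with fixed $p_1,\dots,p_k$ and $t_1\to0$. All statements hold for each of the three choices of $\omega$. By Proposition 2, the bounds (15)–(17) hold for $Y$ on $\mathcal G$.

### 5.1 The real axis

Take $\kappa=1$ and $s=1$. Let $z\in\mathcal G$, and let $J_z\subset I$ be its cell. We claim that
$$\sup_{J_z}Y\le Y(z)+C(1+D(z)),\qquad\frac1h\int_{J_z}Y\ge Y(z)-C(1+D(z)).\tag{22}$$

For $E\in J_z$, the deterministic term of $X(E)-X(z)$ is $O(1)$. The eigenvalue $E_l$ contributes $\log(1+\varepsilon_l)$, where $\varepsilon_l=(E-z)/(z-E_l)$. We have
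$$\Big|\sum_l\varepsilon_l\Big|+\sum_l\frac1{N^2|z-E_l|^2}\le\frac CN|\operatorname{tr}G(z)|\le C(1+D(z)).$$

If $|z-E_l|\ge4/N$, the remainder $\log(1+\varepsilon_l)-\varepsilon_l$ is $O(N^{-2}|z-E_l|^{-2})$. There are at most $C(1+D(z))$ other eigenvalues. For each of them, the imaginary part of the remainder is bounded. Its real part is bounded above, and has cell average bounded below because the logarithm is integrable. Summing over $l$ proves (22).

Define
$$\mathcal Z_\beta=N\int_Ie^{\beta Y(E)}dE,\qquad\psi(z)=\frac1h\int_{J_z}e^{\beta(Y(E)-Y(z))}dE.$$
Then $\mathcal Z_\beta=Nh\,Z\langle\psi\rangle$. By (22) and Jensen's inequality, $|\log\psi|\le C(1+D)$. Using (11) with $\chi=1$, we obtain for $0<\alpha\le1$
$$\mathbb E|\log\mathcal Z_\beta-\log Z|\le C,\qquad\mathbb E\mathcal Z_\beta^\alpha+\mathbb Ee^{\alpha\beta\sup_IY}\le C\,\mathbb E\big[Z^\alpha\langle e^{CD}\rangle\big]\le C\,\mathbb EZ^\alpha.\tag{23}$$

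### 5.2 The maximum

**Theorem 1.** *For the model (6), with $m_N$ as in (14),*
$$\mathbb E\big|\sup_IY-m_N\big|\le C.$$
*Moreover, $\mathbb P(\sup_IY>m_N+y)\le C_re^{-ry}$ for all $y\ge0$ and each $0<r<2/\sqrt{p_1}$.*

*Proof.* Fix $\beta>\beta_k$. Equations (15) and (23) give $\mathbb Ee^{r(\sup_IY-m_N)}\le C$. This proves the tail bound and bounds the mean of the positive part of $\sup_IY-m_N$.

The same equations and Jensen's inequality give $\mathbb E\log\mathcal Z_\beta\le\beta m_N+C$. At inverse temperature $2\beta$, (17) and (23) give $\mathbb E\log\mathcal Z_{2\beta}\ge2\beta m_N-C$. Since
$$\mathcal Z_{2\beta}\le e^{\beta\sup_IY}\mathcal Z_\beta,$$
we get $\mathbb E\sup_IY\ge m_N-C$. This bounds the mean of the negative part as well. ∎

For the model (1) with $1<\gamma<2$, we have $T_1=(\gamma-1)L+O(1)$ and $T_2=(2-\gamma)L+O(1)$. This gives (3). For $\gamma\ge2$ we have $T_2=O(1)$, and only the first stage contributes.

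The theorem also covers the window between these cases, since $t_1$ need not be a power of $N$. The consequence for individual levels is derived in the Appendix.

### 5.3 The freezing transitions

**Theorem 2.** *For the model (6) and every fixed $\beta>0$,*
$$\mathbb E\Big|\log\mathcal Z_\beta-\sum_jT_jf(\beta\sqrt{p_j})\Big|\le C\log\log N.$$

*Proof.* By (16) and (23), the positive part of $\log\mathcal Z_\beta-f_N$ has bounded mean. By (17) and (23), the mean of $\log\mathcal Z_\beta-f_N$ is at least $-C\log\log N$. ∎

Under (20), the limiting free energy is therefore nonanalytic at exactly the $k$ points $\beta_j=2/\sqrt{p_j}$.

To describe the phases, sample $E,E'\in I$ independently from the density proportional to $e^{\beta Y(E+i\kappa/N)}$. Let $\nu_{N,\kappa}$ be the law of their overlap $q$, averaged over $H$.

**Theorem 3.** *Assume (20) and fix $\beta>0$.*

*(i) At $\kappa=0$, every subsequential weak limit of $\nu_{N,0}$ has the same support as $\nu_\beta$.*

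*(ii) For fixed $\kappa\ge4$ and $\theta\in(\theta_{j-1},\theta_j)$,*
$$\limsup_{N\to\infty}\Big|\nu_{N,\kappa}([0,\theta])-\min\Big(1,\frac2{\beta\sqrt{p_j}}\Big)\Big|\le\frac C\kappa,$$
*with $C$ independent of $\kappa$.*

*Proof.* Moving the two energies to the midpoints of their cells changes $q$ by $O(1/L)$. It is therefore enough to compare the weights of the cells.

For (i), use the grid with $\kappa=1$. The law of the two cells on the real axis has density $\Lambda=\psi(z^1)\psi(z^2)/\langle\psi\rangle^2$ with respect to $\mu\otimes\mu$. By (11) and Jensen's inequality, $\mathbb E\langle\Lambda^2+\Lambda^{-1}\rangle\le C$. For a continuous $\chi:[0,1]\to[0,1]$, the Cauchy–Schwarz inequality gives
$$c\big(\mathbb E\langle\chi(q)\rangle\big)^2\le\mathbb E\langle\chi(q)\Lambda\rangle\le C\big(\mathbb E\langle\chi(q)\rangle\big)^{1/2}.$$
By Proposition 2 with $\alpha=0$, the quantity $\mathbb E\langle\chi(q)\rangle$ is within a constant factor of its Gaussian counterpart. That counterpart tends to $\int\chi\,d\nu_\beta$ by Proposition 4. Hence a limit of $\nu_{N,0}$ integrates $\chi$ to zero exactly when $\nu_\beta$ does, and their supports agree.

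For (ii), use the grid at height $\kappa/N$, and define $\psi$ with $Y(E+i\kappa/N)$ in place of $Y(E)$. Since $X'=N\Delta$, Cauchy's formula gives $|\log\psi|\le2\beta\hat D$. Lemma 1 and (11) then imply
$$\mathbb E\langle(\psi-1)^2\rangle\le C/\kappa^2,\qquad\mathbb E\langle\psi^{-2}\rangle\le C.$$
The total variation distance between $\mu$ and the cell weights $\mu\psi/\langle\psi\rangle$ is at most $\langle|\psi-1|\rangle\langle\psi^{-1}\rangle$. Its mean is at most $C/\kappa$.

Replacing $Y$ by $\Xi$ costs a further $C/\kappa$, by Proposition 2. Proposition 4 now gives the claim, since its limit does not depend on $\kappa$. ∎

For the model (1) with $1<\gamma<2$, Theorems 2 and 3(i) give the table in the Introduction. For $\beta>2$, part (ii) gives the overlap law
$$\frac2{\beta\sqrt P}\,\delta_0+\frac2\beta\Big(1-\frac1{\sqrt P}\Big)\delta_{\gamma-1}+\Big(1-\frac2\beta\Big)\delta_1$$
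as $N\to\infty$ and then $\kappa\to\infty$.

## 6 Conclusion

The change of slope found in [1] has a counterpart in the extremes of a single spectrum. A range of scales on which $p$ sectors remain unmixed contributes $\sqrt p$ times its logarithmic length to the maximum. It also carries its own $\log\log N$ correction and freezes at its own inverse temperature $2/\sqrt p$. In the limit of Theorem 3(ii), the Parisi order parameter of the landscape is
$$x(\theta)=\min\Big(1,\frac2{\beta\sqrt{p(\theta)}}\Big),$$
where $p(\theta)=p_j$ on $(\theta_{j-1},\theta_j)$. For the BRP model, $p(\theta)$ is the enhancement of the ramp at time $N^\theta$.

Our proofs require a fixed number of blocks and a bulk interval. They do not reach the regime $M=N^d$ with $d<1$ considered in [1], where (9) would have to be replaced by an estimate averaged over the blocks. We have also not identified the limit law of the bounded error in (3). At zero broadening we have determined which overlaps occur, but not their weights, which we expect to be those of $\nu_\beta$.

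## Appendix

Define the classical positions $\bar E_l$ by $N\int_{-2}^{\bar E_l}\rho=l$. We show that, for the model (6),
$$\max_{l:\ \bar E_l\in I}\pi N\rho(\bar E_l)\,|E_l-\bar E_l|-m_N$$
is tight.

Choose bulk intervals $I_-$ and $I_+$ with $I_-\subset\operatorname{int}I$ and $I\subset\operatorname{int}I_+$. By Theorem 1, $\sup_{I_+}|\operatorname{Im}X|\le C\log N$ with probability tending to one. On this event, evaluating (2) at $\bar E_l\pm C'\log N/N$ shows that $|E_l-\bar E_l|\le C'\log N/N$ whenever $\bar E_l\in I$. For these levels,
$$\operatorname{Im}X(E_l)=\pi N\int_{\bar E_l}^{E_l}\rho=\pi N\rho(\bar E_l)(E_l-\bar E_l)+o(1).$$
Theorem 1 on $I_+$ now gives the upper bound.

Every $E\in I_-$ lies in an interval $[E_l,E_{l+1})$ between two such levels. There (2) gives
$$\operatorname{Im}X(E_l)\le\operatorname{Im}X(E)\le\operatorname{Im}X(E_{l+1})+\pi.$$
Theorem 1 on $I_-$ gives the lower bound.
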